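\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf A $\frac98\sqrt{s_2/s_3}$-approximation for scheduling unit-length jobs with cubic incompatibility graphs on three uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the schedule length for $n$ unit-length jobs on three uniform machines of speeds $s_1\ge s_2\ge s_3$, where jobs adjacent in a given 3-colorable cubic graph may not share a machine. Furma\'nczyk and Kubale gave a $4/3$-approximation algorithm for connected 3-chromatic graphs and speeds $s_1>s_2=s_3$. We give a deterministic polynomial-time algorithm that accepts arbitrary speeds and has ratio $\frac98\sqrt{s_2/s_3}$. In particular, the ratio is $9/8$ when $s_2=s_3$. Assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, the dependence on $s_2/s_3$ is optimal up to a constant factor. We also show that every constant ratio below $100/99$ is NP-hard to achieve, already for $s_1=2s_2=2s_3$.
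\end{abstract}

\section{Introduction}

A laboratory has a tray of samples and three analyzers bought in different years. Every sample would contaminate exactly three others, so it must not go through the same analyzer as any of them. The technician would like to go home early. The newest analyzer should then get many samples and the oldest one few, but the conflicts limit both choices. We show how to find a good assignment in polynomial time.

Formally, there are $n$ jobs of unit length and machines $M_1,M_2,M_3$ with rational speeds $s_1\ge s_2\ge s_3>0$. The jobs are the vertices of a simple cubic \emph{incompatibility graph} $G=(V,E)$. A schedule is a 3-coloring of $G$, that is, a partition $(A,B,C)$ of $V$ into independent sets. Its length is
$$C_{\max}=\max\{|A|/s_1,\ |B|/s_2,\ |C|/s_3\}.$$
We write $C^*_{\max}$ for the least possible length and $Q3|p_i=1,G=cubic|C_{\max}$ for the problem. By Brooks' theorem a schedule exists exactly when no component of $G$ is $K_4$, and we assume this throughout. The graph need not be connected.

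Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger \cite{bjw}. Our problem is due to Furma\'nczyk and Kubale \cite{fk}, who solved it for connected bipartite graphs. For connected 3-chromatic graphs and $s_1>s_2=s_3$ they proved NP-hardness and gave an $O(n^3)$-time $4/3$-approximation algorithm, which relies on a bipartization procedure from \cite{fkr}. The later papers \cite{fk4,pf,pk} on uniform machines concern bipartite graphs. We know of no better ratio for the 3-chromatic case, and of no earlier guarantee for it when $s_2>s_3$. If $s_1\ge2s_2=2s_3$, the problem turns out to be essentially minimum vertex cover. For vertex cover in graphs of maximum degree 3, Berman and Fujito \cite{bf} obtained the ratio $7/6+\varepsilon$.

The remainder of the paper has two main parts. In Section \ref{sec2} we construct a 3-coloring with one small color. We use a semidefinite program whose constraints come from the maximum cut algorithms of Feige, Karpinski and Langberg \cite{fkl} and of Halperin, Livnat and Zwick \cite{hlz}. We round it by taking the local extrema of a Gaussian projection, as Harangi and Vir\'ag \cite{hv} did with eigenvectors of vertex-transitive graphs. Section \ref{sec3} deals with schedules. It contains two inapproximability results and our main result, a polynomial-time $\frac98\sqrt{s_2/s_3}$-approximation algorithm (Theorem \ref{thm:main}). This lowers $4/3$ to $9/8$ for $s_2=s_3$, and the ratio stays below $4/3$ whenever $s_2\le1.4s_3$. We do not retain the $O(n^3)$ time bound of \cite{fk}. We close with some comments on very unequal speeds.

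\section{Colorings with one small color}\label{sec2}

We start with some notation and three facts about colorings. For a graph $H$, let $\mu(H)$ be the least number of monochromatic edges over all assignments of two colors to its vertices. We abbreviate $\mu(G)$ to $\mu$. The set of neighbors of a vertex $i$ is $N(i)$.

The first fact is a special case of a theorem of Kostochka and Nakprasit. We include a proof because we need an algorithm.

\begin{lemma}[cf.\ Kostochka, Nakprasit \cite{kn}]\label{lm:ext}
Given a proper 3-coloring of some vertices of $G$, one can find in polynomial time a 3-coloring of all of $G$ that uses each color at least as many times.
\end{lemma}

\begin{proof}
It suffices to increase the number of colored vertices by one. Pick an uncolored vertex and call it the \emph{hole}. If some color is missing from its neighborhood, we color the hole and stop. Otherwise its three neighbors have three different colors. We may then \emph{slide} the hole to any neighbor $w$: the hole takes the color of $w$, and $w$ becomes the new hole. This keeps the coloring proper and preserves the class sizes. We describe $O(n^2)$ slides during which we must stop. Suppose that we do not.

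Let the hole be at $v_0$ on an induced cycle $Q=v_0v_1\ldots v_{k-1}$. Let $t_j$ be the color of $v_j$ for $1\le j\le k-1$, and let $w_i$ be the neighbor of $v_i$ outside $Q$. A \emph{tour} of $Q$ consists of $k(k-1)$ slides along $Q$. After $\ell$ slides the hole is at $v_{\ell\bmod k}$, and the colors following it on $Q$ are $t_{\ell+1},\ldots,t_{\ell+k-1}$, with indices modulo $k-1$. So a tour restores the initial state. Since $k$ and $k-1$ are coprime, for every $i$ and $j$ the hole at some moment sees $t_j$, $t_{j+1}$ and the color of $w_i$. These three colors are distinct. Hence all $w_i$ have the same color, the $t_j$ alternate cyclically between the other two colors, and $k$ is odd. In particular, $k$ further slides change the color of every colored vertex of $Q$.

Now take a shortest even cycle $Z$ in the component of the hole. Every cubic graph has an even cycle, and a shortest one can be found in polynomial time \cite{yz}. Each chord splits $Z$ into two odd cycles, and different chords have no common end. Two non-crossing chords would lie on a shorter even cycle. Two crossing chords cut $Z$ into arcs whose lengths $l_1,\ldots,l_4$ have equal parity. They give even cycles of lengths $l_1+l_3+2$ and $l_2+l_4+2$, so minimality forces all $l_i=1$, and the component is $K_4$. Thus $Z$ has at most one chord.

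If $Z$ has no chord, we slide the hole to $Z$, and a tour of $Z$ gives a contradiction. Otherwise a chord $pq$ splits $Z$ into induced cycles $Q_1$ and $Q_2$. We slide the hole to $p$. Let $p_i\ne q$ be the neighbor of $p$ on $Q_i$, and let $w$ be the neighbor of $p_2$ outside $Z$. A tour of $Q_2$ shows that $p_1$ and $w$ have the same color. A tour of $Q_1$, followed by $|Q_1|$ more slides, changes the color of $p_1$ but not that of $w$. A second tour of $Q_2$ now gives a contradiction.
\end{proof}

The second fact is a version of the known equivalence of vertex and edge bipartization in cubic graphs \cite{cnr}.

\begin{lemma}\label{lm:mu}
Every 3-coloring $(A,B,C)$ of $G$ satisfies $|C|\ge\mu$ and $|B|+|C|\ge n/2+\mu/3$. Some 3-coloring has $|C|=\mu$.
\end{lemma}

\begin{proof}
Add each vertex of $C$ to a class, $A$ or $B$, in which it has at most one neighbor. This creates at most $|C|$ monochromatic edges, so $\mu\le|C|$. The partition $(A,B\cup C)$ has $3n/2-3|A|$ monochromatic edges, which gives the second inequality. Finally, take an assignment of two colors with $\mu$ monochromatic edges, uncolor one end of each of them, and apply Lemma \ref{lm:ext}.
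\end{proof}

\begin{lemma}\label{lm:eq}
A 3-coloring of $G$ with all classes of size at most $n/3+1$ can be found in polynomial time.
\end{lemma}

\begin{proof}
A coloring is \emph{equitable} if its class sizes differ by at most one. Chen, Lih and Wu \cite{clw} proved that every connected cubic graph other than $K_4$ and $K_{3,3}$ has an equitable 3-coloring, and their proof is a polynomial-time algorithm (see \cite{fk}). Two copies of $K_{3,3}$ can be colored equitably together, with class sizes $(3,2,1)$ and $(1,2,3)$. Equitable colorings of disjoint graphs combine into an equitable coloring after the colors are permuted. At most one copy of $K_{3,3}$ remains. We color it with sizes $(3,2,1)$, adding the three vertices to a smallest class.
\end{proof}

By Lemma \ref{lm:mu}, we should aim at a color of size close to $\mu$. Consider the following semidefinite program, with a vector $u_i$ for each vertex and a number $x_{ij}=x_{ji}$ for each edge. It minimizes $X=\sum_{e\in E}x_e$ subject to
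\begin{align}
&x_{ij}\ge0,\qquad \sum_{k\in N(i)}x_{ik}\le1 &&(i\in V,\ j\in N(i)),\label{s1}\\
&\|u_i-u_j\|^2=1-x_{ij} &&(ij\in E),\label{s2}\\
&\|u_j-u_k\|^2\le x_{ij}+x_{ik} &&(i\in V,\ j,k\in N(i),\ j\ne k).\label{s3}
\end{align}
Its value is at most $\mu$. Indeed, let $u_i\in\{0,1\}$ be an optimal assignment of two colors, and let $x_e$ indicate the monochromatic edges. No vertex meets two such edges, for otherwise changing its color would be an improvement. If $u_j\ne u_k$, then one of $ij$ and $ik$ is monochromatic. So all constraints hold.

\texttt{Algorithm 1} turns a solution of the program into an orientation of $G$. We state it with a random step, which is removed in the proof of Theorem~\ref{thm:small}.

\begin{algorithm}
\caption{Coloring with one small color}
\textbf{Input:} A 3-colorable cubic graph $G$.\\
\textbf{Output:} A 3-coloring $(A,B,C)$ of $G$.
\begin{enumerate}
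\item Find a nearly optimal solution of (\ref{s1})--(\ref{s3}) with all $x_e<1$.
\item Draw a standard Gaussian vector $g$. Direct each edge $ij$ from $i$ to $j$ if $g\cdot(u_i-u_j)>0$.
\item Give the first color to the sources and the second color to the sinks. Apply Lemma \ref{lm:ext}.
\item Name the classes so that $C$ is a smallest one.
\end{enumerate}
\end{algorithm}

The analysis rests on a bound for the three angles at a vertex. For $a,b\in[0,1)$ with $a+b\le1$, and for $\sigma\in[0,1]$, put
$$\theta(a,b)=\arccos\frac{1-a-b}{\sqrt{(1-a)(1-b)}},\qquad
\varphi(\sigma)=\frac{3}{2\pi}\arccos\frac{3-2\sigma}{3-\sigma}.$$

\begin{lemma}\label{lm:angles}
If $a,b,c\in[0,1)$ and $\sigma=a+b+c\le1$, then
$$\theta(a,b)+\theta(a,c)+\theta(b,c)\le2\pi\varphi(\sigma).$$
\end{lemma}

\begin{proof}
Denote the left side by $F(a,b,c)$. The right side is $F(\sigma/3,\sigma/3,\sigma/3)$. By continuity we may assume that $a,b,c>0$. Put $d=1-\sigma$, and define $R_{ab}>0$ by
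$$R_{ab}^2=(1-a)(1-b)-(1-a-b)^2=ab+bc+ca+d(a+b).$$
Define $R_{ac}$ and $R_{bc}$ in the same way. Since $\sin\theta(a,b)=R_{ab}/\sqrt{(1-a)(1-b)}$, differentiation gives
$$\frac{\partial\theta(a,b)}{\partial a}=\frac1{2R_{ab}}\Big(1+\frac b{1-a}\Big).$$
Name the variables so that $a\ge c\ge b$. Then
$$2\Big(\frac{\partial F}{\partial b}-\frac{\partial F}{\partial a}\Big)
=\frac{(a-b)(c+d)}{(1-a)(1-b)R_{ab}}+\frac{1+\frac c{1-b}}{R_{bc}}-\frac{1+\frac c{1-a}}{R_{ac}}.$$
The first two terms are nonnegative, and $R_{ab},R_{bc}\le R_{ac}$. Replacing $R_{ab}$ and $R_{bc}$ by $R_{ac}$, we see that the expression is at least
$$\frac{(a-b)(c+d)-c(a-b)}{(1-a)(1-b)R_{ac}}\ge0.$$
Thus $F$ does not decrease while weight moves from a largest variable to a smallest one. We move weight from $a$ to $b$ until two of the variables coincide. Then we move these two together towards the third, keeping the sum fixed. This second motion is the sum of two transfers from a largest variable to a smallest one. We arrive at $(\sigma/3,\sigma/3,\sigma/3)$ without decreasing $F$.
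\end{proof}

\begin{lemma}\label{lm:phi}
For $0\le\sigma\le1$ we have $\varphi(\sigma)\le\sqrt\sigma/2$ and $\varphi(\sigma)\le0.115+0.385\sigma$.
\end{lemma}

\begin{proof}
Write $\varphi(\sigma)=3\omega/(2\pi)$, where $0\le\omega\le\pi/3$ and $\sigma=3-3/(2-\cos\omega)$. The sine is concave on $[0,\pi/6]$, so
$$\frac{3\omega}{2\pi}\le\sin\frac\omega2=\sqrt{\frac{\sigma}{2(3-\sigma)}}\le\frac{\sqrt\sigma}2.$$
The second claim says that
$$f(\omega)=1.27-\frac{1.155}{2-\cos\omega}-\frac{3\omega}{2\pi}$$
is nonnegative. We have
$$f'(\omega)=\frac{1.155\sin\omega}{(2-\cos\omega)^2}-\frac3{2\pi},\qquad
f''(\omega)=\frac{1.155(\cos^2\omega+2\cos\omega-2)}{(2-\cos\omega)^3}.$$
So $f$ is convex on $[0,\omega_0]$ and concave on $[\omega_0,\pi/3]$, where $\omega_0=\arccos(\sqrt3-1)>\pi/5$. Substitution gives
$$f(\pi/6)>0.001,\quad f'(\pi/6)<0,\quad f(\pi/5)>0.0002,\quad 0<f'(\pi/5)<0.0012.$$
The tangent at $\pi/6$ shows that $f>0$ on $[0,\pi/6]$. As $\pi/5-\pi/6<0.11$, the tangent at $\pi/5$ shows that $f>0$ on $[\pi/6,\omega_0]$. Finally, $f(\pi/3)=0$, so concavity gives $f\ge0$ on $[\omega_0,\pi/3]$.
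\end{proof}

Put $\Phi(x)=\min\{1/3,\ 0.115+0.77x,\ \sqrt{x/2}\}$. The preceding lemmas yield the result of this section.

\begin{theorem}\label{thm:small}
\emph{\texttt{Algorithm 1}} has a deterministic polynomial-time implementation which, for every 3-colorable cubic graph, returns a 3-coloring with
$$|C|\le n\,\Phi(\mu/n)+0.001.$$
\end{theorem}

\begin{proof}
The sources and the sinks of any orientation of $G$ are disjoint independent sets. Let $W$ be the number of the other vertices. Steps 3 and 4 give $|C|\le\min\{W,n/3\}$, so it remains to bound $W$.

\emph{Expectation.} Suppose first that (\ref{s1})--(\ref{s3}) hold exactly and that all $x_e<1$. Put $z_{ij}=u_i-u_j$. For distinct $j,k\in N(i)$ we have
$$z_{ij}\cdot z_{ik}=\tfrac12\big(\|z_{ij}\|^2+\|z_{ik}\|^2-\|u_j-u_k\|^2\big)\ge1-x_{ij}-x_{ik}.$$
Hence the angle between $z_{ij}$ and $z_{ik}$ is at most $\theta(x_{ij},x_{ik})$. The probability that $g\cdot z_{ij}$ and $g\cdot z_{ik}$ differ in sign is this angle divided by $\pi$ \cite{gw}. At a source or a sink, none of the three pairs of signs differs. At any other vertex, exactly two pairs differ. With $\sigma_i=\sum_{j\in N(i)}x_{ij}$, Lemma \ref{lm:angles} therefore gives $\mathbb E W\le\sum_i\varphi(\sigma_i)$. Since $\sum_i\sigma_i=2X$, Lemma \ref{lm:phi} and the Cauchy--Schwarz inequality give
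\begin{equation}\label{eq:EW}
\mathbb E W\le\min\{0.115n+0.77X,\ \sqrt{nX/2}\}.
\end{equation}

\emph{Precision.} Let $\eta>0$ be an inverse polynomial in $n$. Add the constraints $\|u_i\|\le1$, which the 0--1 solution satisfies. The ellipsoid method finds a solution with $X\le\mu+\eta$ that violates each constraint by at most $\eta$. Changing the $x_e$ by $O(\eta)$, we make (\ref{s1}) hold exactly. The vertices of a regular simplex with squared side $2/3$, together with $x_e=1/3$, satisfy (\ref{s1})--(\ref{s3}). We take the convex combination of the two solutions (of their Gram matrices and of their $x_e$), with weight $\sqrt\eta$ on the simplex. Now $1-x_e\ge\frac23\sqrt\eta$ and $X\le\mu+O(n\sqrt\eta)$. The errors $O(\eta)$ in (\ref{s2}) and (\ref{s3}) thus change each cosine bound by $O(\sqrt\eta)$, and each angle bound by $O(\eta^{1/4})$. So (\ref{eq:EW}) holds with $\mu$ in place of $X$, up to an additive error $O(n\eta^{1/4})$.

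\emph{Derandomization.} We use conditional expectations (cf.\ \cite{mr}). Direct each edge $ij$ according to the sign of $g\cdot z_{ij}/\|z_{ij}\|+\eta\xi_{ij}$, where the $\xi_{ij}=-\xi_{ji}$ are standard Gaussians, independent of $g$ and independent for different edges. This changes each angle by $O(\eta)$. Fix the coordinates of $g$ one at a time. The conditional expectation of $W$ is a sum of $O(n)$ bivariate normal probabilities, so it can be computed to any inverse polynomial accuracy. Because of the $\xi_{ij}$, it is $O(n/\eta)$-Lipschitz in the next coordinate. Hence a search over a grid of polynomial size finds a value of this coordinate that raises the expectation by at most a prescribed inverse polynomial. Once $g$ is fixed, the directions of the edges are independent, and we fix them one at a time as well. With sufficiently small inverse polynomials, all the errors add up to at most $0.001$.
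\end{proof}

\section{Scheduling with arbitrary speeds}\label{sec3}

From now on $r=s_2/s_3\ge1$. Applying Lemma \ref{lm:mu} to an optimal schedule, we get
\begin{equation}\label{eq:lb}
s_3C^*_{\max}\ge\mu,\qquad (s_2+s_3)C^*_{\max}\ge\frac n2+\frac\mu3,\qquad (s_1+s_2+s_3)C^*_{\max}\ge n.
\end{equation}

Before giving the algorithm, we show what cannot be achieved. Two known results are needed. We write $\tau(G)$ for the size of a minimum vertex cover of $G$.

\begin{lemma}[Chleb\'ik, Chleb\'ikov\'a \cite{cc}]\label{lm:cc}
It is NP-hard to approximate minimum vertex cover in cubic graphs within $100/99$.\hfill$\Box$
\end{lemma}

\begin{lemma}[Khot et al.\ \cite{kkmo}, Mossel et al.\ \cite{moo}]\label{lm:ug}
Assume the Unique Games Conjecture and fix $0<\varepsilon<1/2$. For a loopless multigraph $H$ with $m$ edges, it is NP-hard to distinguish between $\mu(H)\le\varepsilon m$ and $\mu(H)\ge\frac12\sqrt\varepsilon\,m$.\hfill$\Box$
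\end{lemma}

The cited papers allow any constant below $2/\pi$ in place of the factor $\frac12$. For the removal of edge weights see \cite{cst}.

\begin{theorem}\label{thm:apx}
Fix speeds with $s_1\ge2s_2=2s_3$. It is NP-hard to approximate $Q3|p_i=1,G=cubic|C_{\max}$ within any constant $1\le\lambda<100/99$, even for connected 3-chromatic graphs.
\end{theorem}

\begin{proof}
Let $\tau=\tau(G)$. Apply Lemma \ref{lm:ext} to a maximum independent set colored with the first color. We get a 3-coloring with $|A|=n-\tau\le\tau$, whose existence is a theorem of Catlin \cite{cat}. Every vertex outside $A$ has a neighbor in $A$. So $G-A$ consists of paths and even cycles, and it has an equitable 2-coloring. On the other hand, in every schedule the jobs on $M_2$ and $M_3$ form a vertex cover. Hence $C^*_{\max}=\lceil\tau/2\rceil/s_2$, and a $\lambda$-approximate schedule gives a vertex cover of size at most $\lambda(\tau+1)$. This is at most $\frac{100}{99}\tau$ once $n$ exceeds a constant.

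Given an arbitrary cubic graph, we apply this to each large 3-chromatic component, and we find optimal covers of the small and the bipartite components. The theorem now follows from Lemma \ref{lm:cc}.
\end{proof}

\begin{theorem}\label{thm:ug}
Assume the Unique Games Conjecture. There is an absolute constant $\gamma>0$ such that, for all fixed speeds with $\gamma\sqrt{s_2/s_3}\ge1$, it is NP-hard to approximate $Q3|p_i=1,G=cubic|C_{\max}$ within $\gamma\sqrt{s_2/s_3}$, even for connected graphs.
\end{theorem}

\begin{proof}
We replace vertices by expanders, following Papadimitriou and Yannakakis \cite{py}. There are constants $h>0$ and $D\ge1$ with the following property \cite{aj}. For every $d\ge1$ one can construct, in time polynomial in $d$, a cubic graph on between $d$ and $Dd$ vertices in which at least $h|S|$ edges leave every set $S$ of at most half of the vertices. Put $\gamma=h/(11D(h+3))$. Our assumption then implies $r>2$. Scale the speeds so that $s_3=1$.

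Let $H$ be an instance from Lemma \ref{lm:ug} with $\varepsilon=1/r$ and $m$ edges. Delete its isolated vertices and connect its components by bridges. This preserves $\mu(H)$ and leaves at most $2m$ edges. For each vertex $v$ take an expander $Y_v$ for $d=\deg v$, and subdivide each of its edges once. For each edge $uv$ of $H$, join a subdivision vertex of $Y_u$ to one of $Y_v$, using no subdivision vertex twice. Finally, take two copies of the resulting graph and join each vertex of degree 2 to its twin. We obtain a simple connected cubic graph $G\ne K_4$ with $n\le20Dm$. We claim that
\begin{equation}\label{eq:red}
\frac{2h}{h+3}\,\mu(H)\le\mu(G)\le2\mu(H).
\end{equation}

For the upper bound, take an optimal assignment of two colors in $H$. Give the original vertices of $Y_v$ the color of $v$, and the subdivision vertices the other color. Reverse all colors in the second copy. Exactly $2\mu(H)$ edges are monochromatic.

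For the lower bound, consider an assignment of two colors to one copy, with $U$ monochromatic edges. Give $v$ the majority color of the original vertices of $Y_v$, and call the original vertices of the other color \emph{deviant}. An edge of $Y_v$ whose ends have different colors yields a monochromatic edge after subdivision. So there are at most $U/h$ deviant vertices in total. Extend the edge that represents $uv$ to a path of length 3 between original vertices of $Y_u$ and $Y_v$. These paths are edge-disjoint, and each vertex is an end of at most three of them. If $u$ and $v$ have the same color, their path has a deviant end or a monochromatic edge. Therefore $\mu(H)\le3U/h+U$. Adding this over both copies proves (\ref{eq:red}).

If $\mu(H)\le m/r$, then Lemma \ref{lm:mu} gives a schedule with $|C|\le2m/r$ and $|A|,|B|\le n/2$. Thus $C^*_{\max}\le10Dm/r$. If $\mu(H)\ge m/(2\sqrt r)$, then (\ref{eq:lb}) and (\ref{eq:red}) give $C^*_{\max}\ge hm/((h+3)\sqrt r)$. The quotient of the two bounds exceeds $\gamma\sqrt r$.
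\end{proof}

We now turn to the algorithm. It guesses $C^*_{\max}$, gives each machine $M_i$ an integer capacity $K_i$, and adjusts the coloring of Theorem \ref{thm:small} to these capacities. The adjustment is made by the procedure \texttt{Fit}, which requires
\begin{gather}
|C|\le K_3,\label{f1}\\
(n+|C|)/2\le K_2+K_3,\label{f2}\\
K_1+K_2+K_3\ge n,\qquad K_1\ge3n/7,\qquad 3K_1+K_3\ge3n/2.\label{f3}
\end{gather}

\begin{algorithm}
\caption{Scheduling with arbitrary speeds}
\textbf{Input:} A 3-colorable cubic graph $G$ and speeds $s_1\ge s_2\ge s_3$.\\
\textbf{Output:} A schedule.
\begin{enumerate}
\item If $n\le2000$, return an optimal schedule found by exhaustive search.
\item Record the coloring of Lemma \ref{lm:eq} as a candidate.
\item Compute a coloring $(A,B,C)$ by \texttt{Algorithm 1}.
\item For each $T\in\{k/s_j:1\le k\le n,\ 1\le j\le3\}$, put $K_i=\lfloor\frac98\sqrt r\,s_iT\rfloor$ for $i=1,2,3$. If (\ref{f1})--(\ref{f3}) hold, apply \texttt{Fit} to a copy of $(A,B,C)$ and record the result as a candidate.
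\item Return a candidate of least length.
\end{enumerate}
\end{algorithm}

\floatname{algorithm}{Procedure}
\setcounter{algorithm}{0}
\begin{algorithm}
\caption{\texttt{Fit}}
\textbf{Input:} A 3-coloring $(A,B,C)$ and integers $K_1\ge K_2\ge K_3$ satisfying (\ref{f1})--(\ref{f3}).\\
\textbf{Output:} A 3-coloring with $|A|\le K_1$, $|B|\le K_2$, $|C|\le K_3$.
\begin{enumerate}
\item While some vertex of $C$ has no neighbor in one of the classes $A,B$, move it to that class. Then rename $A$ and $B$ so that $|A|\ge|B|$.
\item While $|A|>K_1$, move to $C$ a vertex of $A$ with no neighbor in $C$.
\item While $|B|>K_2$:
\begin{enumerate}
\item if $|A|\ge2n/5$, move to $C$ a vertex of $B$ with no neighbor in $C$;
\item otherwise, if some vertex of $C$ has no neighbor in $A$, move it to $A$;
\item otherwise, exchange the two colors in a component of $G-A$ that has more vertices in $B$ than in $C$.
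\end{enumerate}
\end{enumerate}
\end{algorithm}

The edge count behind the threshold $2n/5$ is the one used in \cite{fk,fkr}.

\begin{lemma}\label{lm:fit}
\emph{\texttt{Fit}} is correct and runs in $O(n^2)$ time.
\end{lemma}

\begin{proof}
Step 1 only shrinks $C$, so it preserves (\ref{f1}) and (\ref{f2}). Let $a=|A|$ and $c=|C|$ after this step. Every vertex of $C$ now has a neighbor in $B$. So at most $2c$ vertices of $A$ have a neighbor in $C$. Also, $G-A$ has $3n/2-3a$ edges, and therefore
\begin{equation}\label{eq:ac}
c\le3n/2-3a.
\end{equation}
We claim that after Step 2
\begin{equation}\label{eq:inv}
|A|\le K_1,\qquad |C|\le K_3,\qquad |B|+|C|\le K_2+K_3.
\end{equation}
If $a\le K_1$, this follows from (\ref{f1}) and (\ref{f2}), because $|B|\le(n-c)/2$. Let $a>K_1$. By (\ref{eq:ac}) and (\ref{f3}) we have $2c<3n-6K_1\le K_1$. Hence at least $a-K_1$ vertices of $A$ have no neighbor in $C$. They are pairwise nonadjacent, so Step 2 can be completed. Afterwards $|B|+|C|=n-K_1\le K_2+K_3$, and
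$$|C|=c+a-K_1\le\frac{2c}3+\frac n2-K_1\le\frac{2K_3}3+\frac{K_3}3=K_3.$$
This proves the claim.

Next we check that each iteration of Step 3 is possible and preserves (\ref{eq:inv}). If $|B|>K_2$, then (\ref{eq:inv}) gives $|C|<K_3\le K_2<|B|$. In particular, $C$ has room for one more vertex.

In case (a), the graph $G-A$ has $3n/2-3|A|\le(n-|A|)/2<|B|$ edges, so the required vertex exists. In case (b) we have $|A|<2n/5<K_1$, so $A$ has room for one more vertex. In case (c), the required component exists because $|B|>|C|$. Suppose that it has $p$ vertices in $B$ and $q<p$ vertices in $C$. Every vertex of $C$ has degree at most 2 in $G-A$, so counting edges gives $p+q-1\le2q$. Thus $p=q+1$, and the exchange decreases $|B|$ by one and increases $|C|$ by one.

Each iteration increases $|A|-|B|$ by one. So there are $O(n)$ iterations, and each takes linear time. The same is true of Steps 1 and 2.
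\end{proof}

Step 1 of \texttt{Algorithm 2} concerns only graphs of bounded size. Step 4 calls \texttt{Fit} at most $3n$ times, and each $K_i$ is the integer part of the square root of a rational number. Together with Lemma \ref{lm:eq} and Theorem \ref{thm:small}, this gives

\begin{theorem}
\emph{\texttt{Algorithm 2}} runs in deterministic polynomial time.\hfill$\Box$
\end{theorem}

It remains to prove the performance guarantee.

\begin{theorem}\label{thm:main}
For every 3-colorable cubic graph and all speeds $s_1\ge s_2\ge s_3$, \emph{\texttt{Algorithm 2}} returns a schedule of length at most
$$\frac98\sqrt{\frac{s_2}{s_3}}\;C^*_{\max}.$$
\end{theorem}

\begin{proof}
We may assume that $n>2000$. Put $\rho=\frac98\sqrt r$ and $T=C^*_{\max}$. This value of $T$ is tried in Step 4. If $\rho s_3T\ge n/3+1$, the candidate from Step 2 has length at most $\rho T$. So assume that
\begin{equation}\label{eq:small}
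\rho s_3T<n/3+1.
\end{equation}
By Lemma \ref{lm:fit}, it suffices to verify (\ref{f1})--(\ref{f3}) for $K_i=\lfloor\rho s_iT\rfloor$ and the coloring from Step 3.

Put $x=\mu/n$, $y=1/2+x/3$ and $t=s_3T/n$. By (\ref{eq:lb}),
$$x\le t,\qquad y\le(r+1)t.$$
We shall also use the inequality
\begin{equation}\label{eq:key}
\frac{1+\Phi(x)}2\le1.122\,y=0.561+0.374x.
\end{equation}
For $x\le0.3$ it holds because the left side is at most $0.5575+0.385x$. For $x\ge0.3$ it holds because the left side is at most $2/3$.

\emph{Condition (\ref{f1}).} We show that $\Phi(x)\le1.124\sqrt r\,t$ by considering three ranges of $r$.

Let $1\le r\le1.1$. As $\Phi(x)\le1/3$, inequality (\ref{eq:key}) gives
$$\Phi(x)\le\frac{1+\Phi(x)}4\le0.561y\le0.561(r+1)t.$$
The function $0.561(r+1)/\sqrt r$ increases for $r\ge1$, and it is less than $1.124$ at $r=1.1$.

Let $1.1\le r\le4$. Then
$$\Phi(x)\le0.115+0.77x\le0.23y+0.694x\le(0.23r+0.924)t.$$
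The function $0.23\sqrt r+0.924/\sqrt r$ is convex in $\sqrt r$, and it is less than $1.124$ at both ends of the range.

Let $r\ge4$. Then
$$\Phi(x)\le\sqrt{x/2}\le\sqrt{xy}\le\sqrt{r+1}\,t\le\sqrt{5/4}\,\sqrt r\,t<1.124\sqrt r\,t.$$

Theorem \ref{thm:small} now yields $|C|\le1.124\sqrt r\,s_3T+0.001$. If $\mu\ge1$, then $s_3T\ge1$, so the integer $|C|$ is at most $\rho s_3T$. If $\mu=0$, then Theorem \ref{thm:small} gives $|C|=0$. In both cases $|C|\le K_3$.

\emph{Condition (\ref{f2}).} By Theorem \ref{thm:small}, (\ref{eq:key}) and (\ref{eq:lb}),
$$\frac{n+|C|}2\le1.122(s_2+s_3)T+1\le1.125(s_2+s_3)T-2\le K_2+K_3.$$
The middle inequality holds because $0.003(s_2+s_3)T\ge0.0015n>3$.

\emph{Condition (\ref{f3}).} Each $K_i$ is at least the number of jobs on $M_i$ in an optimal schedule, so $K_1+K_2+K_3\ge n$.

If $\sqrt r\ge4/3$, then $\rho\ge3/2$. As $s_1T\ge n/3$ and $n$ is even, we get $K_1\ge n/2$, which implies the other two inequalities.

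Let $\sqrt r<4/3$, so that $r+1<3$. By (\ref{eq:lb}) and (\ref{eq:small}),
$$\rho s_1T\ge\rho n-(r+1)\rho s_3T>\Big(\frac98\sqrt r-\frac{r+1}3\Big)n-3\ge\frac{11}{24}n-3,$$
since the coefficient of $n$ increases for $1\le\sqrt r\le4/3$. Moreover, $s_3T\ge n/(2(r+1))>n/6$. For $n>2000$ it follows that
$$K_1>\frac{11}{24}n-4\ge\frac37n,\qquad 3K_1+K_3>\frac{37}{24}n-13\ge\frac32n.$$
So all the conditions hold, and \texttt{Fit} produces a candidate of length at most $\rho T$.
\end{proof}

\section{Final remarks}

What can be done when the third machine is so slow that $\sqrt{s_2/s_3}$ is a poor guarantee? The randomized algorithm of Agarwal et al.\ \cite{acmm} finds an assignment of two colors with $O(\sqrt{\log n})\,\mu$ monochromatic edges. As in the proof of Lemma \ref{lm:mu}, it yields a schedule with at most that many jobs on $M_3$. By (\ref{eq:lb}), each of the other machines gets at most $n/2\le2s_2C^*_{\max}$ jobs. Hence the ratio $O(\sqrt{\log n})$ is attainable for all speeds. In the other direction, for speeds $(n,n,1)$ and a 3-chromatic graph we have $C^*_{\max}=\mu$. By (\ref{eq:red}), a constant ratio independent of the speeds would therefore give a constant-factor approximation of $\mu(H)$ for all graphs $H$. A recent preprint \cite{oai} states that this is NP-hard. None of our theorems depends on that preprint.

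For $s_2=s_3$, Theorems \ref{thm:apx} and \ref{thm:main} place the best polynomial-time ratio between $100/99$ and $9/8$, unless $\mathrm{P}=\mathrm{NP}$. Its exact value remains open. It would also be interesting to reach $9/8$ by a fast combinatorial algorithm, with neither semidefinite programming nor exhaustive search on small graphs.

\end{document}
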